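# Pooling Liquidity Pools When Arbitrageurs Own Liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Global Market Maker (GMM) prices swaps using the aggregate reserves of several automated market makers (AMMs), and it leaves no arbitrage to a trader who owns none of those reserves. We ask what happens when the trader can own some of them. In the fee-free, two-asset model of the GMM, we compute the supremum of his arbitrage profit. With three or more AMMs, repeated temporary deposits of arbitrarily small size bring him arbitrarily close to the entire profit available under constant product pricing. With two AMMs, or with fixed holdings, stakes of at most $\sigma$ recover at most a fraction $\sigma$ of it. We then add a margin to the GMM that restores no arbitrage against stakes below a given cap. When stakes are unrestricted, we identify the most generous arbitrage-free algorithm among the reserve-based algorithms that respect a mild price floor. It pays the lower of the local constant product price and the worst marginal price of the other AMMs.

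**Keywords:** Automated Market Makers, Global Market Maker, Arbitrage, Liquidity Shares, Just-in-Time Liquidity, Expectiles.

## 1 Introduction

The same pair of crypto assets is often traded in several automated market makers. Under the Constant Product Market Maker (CPMM), each of them moves its price only in response to its own orders. Prices drift apart, and arbitrageurs are paid to bring them back together.

Bagnulo, Hernando-Veciana and Smyrniotis (2025) propose a simple remedy. Their Global Market Maker quotes the worse of two prices: the CPMM price of the AMM that receives the order, and the CPMM price of a fictitious AMM that holds everybody's reserves. They prove that no sequence of swaps can lower the product of aggregate reserves. A trader who only swaps therefore has no arbitrage opportunity.

AMMs also sell shares in their reserves, and anyone can buy and redeem them within one transaction. Under the CPMM this is harmless, since a proportional deposit moves no marginal price. Under the GMM, a deposit changes the weight of one AMM in the aggregate, and with it the quotes of the others. In this paper we ask how much arbitrage this brings back, and which algorithms are immune to it.

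We start with an arbitrageur whose stakes are fixed, and compute the exact value of his arbitrage. If his largest stake is $\sigma$, he recovers at most a fraction $\sigma$ of what the CPMM would give him. He can approach this fraction with a stake in a single AMM of negligible size.

We then let him deposit and withdraw, subject to a cap $\sigma$ on his stake in each AMM. With two AMMs the bound $\sigma$ survives. With three or more, any positive cap lets him approach the *entire* CPMM profit. For given reserves and a small cap, the number of operations needed to obtain all but a fraction $\varepsilon$ of it is of order $\sigma^{-1}\log(1/\varepsilon)$.

Next, we define a GMM with a margin $\theta\in[0,1]$. It is arbitrage-free if $\sigma\le\theta$, and none of its prices can be raised, other prices being no lower, without exposing liquidity providers to a sure loss. With three or more AMMs its protection is all or nothing: if $\sigma>\theta$, the value of arbitrage is again that of the CPMM.

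Finally, we remove the cap. Among algorithms that respect a mild price floor, those that are arbitrage-free are exactly those that pay no more than the GMM with margin one. That algorithm reads the prices of the other AMMs and ignores their size.

Throughout, there are two assets, prices depend only on current reserves and the order, there are no fees or gas costs, and the arbitrageur can finance his swaps.

Section 2 reviews related work and Section 3 sets out the model. Section 4 computes the value of arbitrage against the GMM. Section 5 studies the GMM with a margin, Section 6 comments on its implementation, and Section 7 concludes.

## 2 Literature Review

The closest work is on designs that keep the gains from price differences inside a group of AMMs. Besides the GMM, Zhou, Qin and Gervais (2021) build routing and arbitrage into the exchange. Devorsetz and Herlihy (2026) allow direct transfers between pools, and show that a configuration is arbitrage-free if and only if it is Pareto efficient under such transfers. The no-arbitrage results of Bagnulo et al. and of Devorsetz and Herlihy concern an arbitrageur who only swaps. We keep the model of Bagnulo et al. and enlarge his set of actions. We study their basic algorithm, without its rebalancing extension.

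A second literature formalizes arbitrage in the presence of liquidity operations. Bartoletti, Chiang and Lluch-Lafuente (2021) study how deposits interact with arbitrage in AMMs that use only their own reserves. Lee (2023) defines arbitrage as a sure loss for passive depositors and shows that its absence is equivalent to the existence of an increasing invariant. His examples include liquidity operations and the weighted holdings of a provider in a coordinated system of pools. We adopt his point of view, and our proof of no arbitrage is an instance of his criterion. What we add is the exact size of the loss when no such invariant exists, and the best prices compatible with having one.

A third literature studies temporary liquidity and reference prices. Just-in-time providers deposit in order to take the other side of somebody else's order (Capponi, Jia and Zhu, 2023; Llacer Trotti et al., 2025). In our main attack, nobody trades against the deposit. Amini and Feinstein (2026) analyze AMMs that read an external oracle, and Müller, Moumeni and Messaoudi (2026) compute the cost of moving an AMM-based oracle by trading. Our arbitrageur moves the reference price without moving any AMM's ratio of reserves.

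The ingredients of our remedy are known elsewhere. Its acceptance condition is a gain-loss ratio in the sense of Bernardo and Ledoit (2000). The resulting price is an expectile (Newey and Powell, 1987), whose representation as a worst-case weighted mean appears in Bellini et al. (2014). Quoting the worst of several price feeds is a familiar precaution, used for example in the atomic exchanges of Synthetix (SIP-120). Our contribution is to show in what sense no arbitrage requires these formulas.

## 3 Our Benchmark: The GMM with Liquidity Shares

There are $n\ge2$ AMMs that trade assets $X$ and $Y$. AMM $j$ has strictly positive reserves $R_j=(x_j,y_j)$. We write $\vec R=(R_1,\dots,R_n)$, $R=(x,y)=\sum_jR_j$ and $R_{-j}=(x_{-j},y_{-j})=R-R_j$. The corresponding ratios of $Y$ to $X$ are $r_j$, $r$ and $r_{-j}$, and the extreme values of $r_j$ are $r_{\min}$ and $r_{\max}$. Reserves are *aligned* if all the $r_j$ are equal.

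An *algorithm* assigns to each $\vec R$ and each sale of $\Delta x>0$ units of $X$ to AMM $i$ a price per unit that leaves reserves positive. We state definitions for sales of $X$; they always include their mirror images for sales of $Y$. As in Uniswap V2, a trader may take less than he is offered. Thus the AMM *accepts* any price between zero and its quote, and we call a sale at price zero a *donation*. The attacks of Section 4 do not use this option.

The CPMM and the GMM quote, respectively,

$$c=\frac{y_i}{x_i+\Delta x}\qquad\text{and}\qquad \min\Big\{c,\ \frac{y}{x+\Delta x}\Big\}.$$

Define the *liquidity* of a pair of reserves by $L(x,y)=\sqrt{xy}$, and the *dispersion* of $\vec R$ by

$$D(\vec R)=L(R)-\sum_jL(R_j).$$

Lagrange's identity gives

$$L(R)^2-\Big(\sum_jL(R_j)\Big)^2=\sum_{j<k}x_jx_k\big(\sqrt{r_j}-\sqrt{r_k}\big)^2. \tag{1}$$

Hence $L$ is superadditive, and $D\ge0$ with equality exactly at aligned reserves. It follows that $D(\mu_1R_1,\dots,\mu_nR_n)$ is nondecreasing in each weight $\mu_j$. It is also homogeneous of degree one in $\mu$.

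For a sale of $\Delta x$ to AMM $i$ at price $\pi$, define the *surpluses*

$$z_i=y_i-\pi(x_i+\Delta x),\qquad z_j=y_j-\pi x_j\quad(j\neq i).$$

Expanding the product shows that, for any nonnegative weights $\mu$, the sale changes $L(\sum_j\mu_jR_j)^2$ by

$$\mu_i\,\Delta x\sum_j\mu_jz_j. \tag{2}$$

The GMM accepts the sale if and only if $z_i\ge0$ and $\sum_jz_j\ge0$, that is, if and only if neither $L(R_i)$ nor $L(R)$ falls.

We now add ownership. The arbitrageur has a *stake* $s_j\in[0,1)$ in AMM $j$. Passive liquidity providers own the remainder, $P_j=(1-s_j)R_j$, and we write $P=\sum_jP_j$. Deposits and withdrawals are proportional: they multiply $R_j$ by a positive number and leave $P_j$ unchanged. Assets are conserved, so the arbitrageur's holdings, including the reserves behind his shares, rise by exactly what $P$ loses.

**Definition:** An *arbitrage* is a finite sequence of operations that takes $P$ to some $P'\neq P$ with no more of either asset. A sequence is *balanced* if $P'$ is proportional to $P$, and its *profit* is then $L(P)-L(P')$. The *value of arbitrage* $V$ is the supremum of the profits of balanced sequences.

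Balanced arbitrage is the convention of Bagnulo et al. If $P$ has ratio $p$, one unit of profit is worth $2\sqrt p$ units of $Y$ at that price.

We consider two kinds of arbitrageur. One has *fixed stakes* and only swaps. The other has a *cap* $\sigma<1$: he may also deposit and withdraw, provided that no stake ever exceeds $\sigma$. An algorithm is *arbitrage-free* against a class of arbitrageurs if none of them has an arbitrage from any initial reserves.

If an algorithm never pays more than the CPMM, no $L(P_j)$ can fall, and so $V\le D(\vec P)$. Under the CPMM the bound is attained by moving every AMM to the ratio of $P$. Thus $D(\vec P)$ is the CPMM profit. Under the GMM with no stakes, $V=0$. The following example shows that stakes matter.

> **Toy example - Part 1: Arbitrage with a deposit.**
>
> Two AMMs use the GMM. AMM 1 holds 80 ETH and 500,000 UST, and AMM 2 holds 100 ETH and 400,000 UST. Selling 10 ETH to AMM 1 yields 47,368 UST, and buying them back from AMM 2 costs the same.
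>
> Suppose that the arbitrageur first doubles the reserves of AMM 1. He sells it 20 ETH for 100,000 UST and withdraws his half. On net, he has sold 10 ETH for 50,000 UST. Buying them back from AMM 2 now costs 47,222 UST, so he gains 2,778 UST.

## 4 The Analysis of Arbitrage by Liquidity Owners

### 4.1 Neutral Swaps

Our strategies use the swap on the boundary between what Bagnulo et al. call convergent and overshooting swaps.

**Definition:** If $r_i>r_{-i}$, the *neutral swap* in AMM $i$ is the sale of $\Delta^*=x_i(r_i-r_{-i})/r_{-i}$ units of $X$ at the GMM price. A *partial swap* is a sale of $\Delta x\le\Delta^*$ at the GMM price. If $r_i<r_{-i}$, the roles of the assets are exchanged.

For $\Delta x\le\Delta^*$ we have $c\ge r_{-i}$, and $y/(x+\Delta x)$ is a weighted average of these two numbers. A partial swap is therefore priced at $y/(x+\Delta x)$ and preserves $L(R)$. At $\Delta^*$ both quotes equal $r_{-i}$, so the neutral swap preserves $L(R_i)$ and $D(\vec R)$ as well. It moves $r_i$ to $r_{-i}^2/r_i$, on the other side of $r_{-i}$.

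We need estimates that hold uniformly along a sequence of swaps. Call $\vec R$ *$K$-regular* if $L(R)\le K\,L(R_j)$ for all $j$. Partial swaps preserve this property. In this section, $A\asymp B$ means that $A/B$ lies between two positive constants that depend only on $K$. The constants in $O(\cdot)$ also depend only on $K$.

The GMM does not depend on the units of the two assets, so at any moment we may *normalize* to $x=y=1$. Regularity then gives $n\le K$ and $K^{-2}\le x_j,y_j\le1$. All ratios lie in $[K^{-2},K^2]$, where differences of ratios are comparable to differences of their logarithms. Writing $w=\log(r_{\max}/r_{\min})$, identity (1) gives

$$D(\vec R)/L(R)\asymp w^2. \tag{3}$$

**Lemma 1.** *Let $\vec R$ be $K$-regular and not aligned. The neutral swap in an AMM with the highest ratio lowers $\log r$ by an amount $\asymp\sqrt{D(\vec R)/L(R)}$. The neutral swap in an AMM with the lowest ratio raises it by an amount of the same order. Consequently, finitely many neutral swaps and one partial swap bring $r$ to any prescribed positive value without changing $L(R)$.*

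*Proof.* Normalize, and let $r_i=r_{\max}$. Then

$$r_i-r_{-i}=\sum_{j\ne i}\frac{x_j}{x_{-i}}(r_i-r_j)\asymp w,$$

so $\Delta^*\asymp w$. Since $r=L(R)^2/x^2$, the swap lowers $\log r$ by $2\log(1+\Delta^*)\asymp w$. Now apply (3). The other direction is symmetric.

Neutral swaps preserve regularity, $D(\vec R)$ and $L(R)$, so the size of these steps is bounded away from zero. We repeat them until the next one would reach or pass the target, and shorten that one. ∎

### 4.2 Fixed Stakes

We first bound what can be gained between two changes of stake.

**Lemma 2.** *Under the GMM, let the stakes be fixed and at most $\sigma$. Any sequence of swaps that starts at $\vec R,\vec P$ and ends with passive holdings $P'$ satisfies*

$$L(P)-L(P')\ \le\ D(\vec P)-(1-\sigma)D(\vec R)\ \le\ \sigma D(\vec P).$$

*Proof.* No swap lowers

$$F=\sum_j(\sigma-s_j)L(R_j)+(1-\sigma)L(R).$$

At all times $P=\sum_j(\sigma-s_j)R_j+(1-\sigma)R$, so $L(P)\ge F$ by superadditivity. Initially $F=\sum_jL(P_j)+(1-\sigma)D(\vec R)$, which gives the first inequality. The second follows from $D(\vec R)\ge D(\vec P)$. ∎

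The first bound is exact. The GMM turns dispersion into liquidity, and the arbitrageur can decide which AMM receives it.

**Proposition 1.** *Under the GMM, with fixed stakes and $\sigma=\max_js_j$,*

$$V=D(\vec P)-(1-\sigma)D(\vec R).$$

*Proof.* Lemma 2 gives the upper bound. Let $D^0$ be the initial value of $D(\vec R)$. The case $D^0=0$ is trivial, so fix $0<\varepsilon<D^0$ and an AMM $k$ with $s_k=\sigma$.

*Step 1: moving the dispersion into AMM $k$.* By continuity, some partial swap in AMM $k$, possibly empty, makes $r_k=r_{-k}=r$. Call it the *absorbing swap*. It raises $L(R_k)$ to $L(R)-L(R_{-k})$, so it lowers $D(\vec R)$ by $D(R_k,R_{-k})$.

Suppose that $D(\vec R)>0$ after an absorbing swap. Then $r_k=r<r_{\max}$. Make the neutral swap in an AMM with the highest ratio. This lowers $r$ and leaves $r_k$ unchanged, so now $r_{-k}<r<r_k$. By Lemma 1, $\log(r_k/r_{-k})$ is at least a constant times $\sqrt{D(\vec R)/L(R)}$. Applying (3) to the $K$-regular pair $(R_k,R_{-k})$, the next absorbing swap removes at least a constant fraction of $D(\vec R)$.

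Alternate these two swaps and stop when $D(\vec R)=\varepsilon$, shortening the last absorbing swap if necessary. At that point $L(R_k)$ has risen by $D^0-\varepsilon$, and the other $L(R_j)$ are unchanged. Therefore the quantity

$$H=\sum_jL(P_j)+D(\vec R)=L(R)-\sum_js_jL(R_j)$$

exceeds the initial value of $\sum_jL(P_j)$ by at most $(1-\sigma)D^0+\varepsilon$.

*Step 2: restoring the ratio.* The ratio of $P$ is always within a factor $1/(1-\sigma)$ of $r$. By Lemma 1 and continuity, neutral swaps and one partial swap return it to its initial value. These swaps do not raise $H$. Since $D(\vec P)\le D(\vec R)$, we always have $L(P)\le H$. The profit is thus within $\varepsilon$ of the upper bound. ∎

Suppose that the arbitrageur has a stake $\sigma$ in AMM $k$ only, and let the reserves of that AMM shrink to zero. Then $V$ tends to $\sigma$ times the dispersion of the other AMMs. The owner of half of a negligible AMM can collect almost half of the arbitrage between all the others.

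### 4.3 Deposits and Withdrawals with Two AMMs

With two AMMs, it is enough to make one deposit, in the AMM with more passive liquidity.

**Proposition 2.** *Under the GMM, with $n=2$, cap $\sigma$ and $L(P_2)\le L(P_1)$,*

$$V=D(P_1,P_2)-D\big(P_1,(1-\sigma)P_2\big)\le\sigma D(\vec P).$$

*Proof.* Write $\kappa=1-\sigma$. By Proposition 1, the formula is the value of the fixed stakes $(\sigma,0)$. It is thus a lower bound for $V$, and Lemma 2 shows that it is at most $\sigma D(\vec P)$.

For the upper bound, let $a_j=L(P_j)^2$ and $b=L(P)^2-a_1-a_2$. Then

$$L(R)^2=\frac{a_1}{(1-s_1)^2}+\frac{a_2}{(1-s_2)^2}+\frac{b}{(1-s_1)(1-s_2)}.$$

A swap in AMM 1 leaves $a_2$ unchanged and lowers neither $a_1$ nor $L(R)$. Hence

$$\Delta b\ge-\frac{1-s_2}{1-s_1}\,\Delta a_1\ge-\frac{\Delta a_1}{\kappa}.$$

The same argument applies to AMM 2. So no operation lowers $Q=a_1+a_2+\kappa b$, and none lowers $m=\min_jL(P_j)$.

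By (1), $b\ge2\sqrt{a_1a_2}$, and so $Q\ge2(1+\kappa)m^2$. On this region the function

$$\Psi(Q,m)=\sqrt{Q-(1-\kappa^2)m^2}+\sigma m$$

is nondecreasing in both arguments. Indeed, the square root is at least $(1+\kappa)m$, so $\partial\Psi/\partial m\ge\sigma-(1-\kappa)=0$. Thus $\Psi$ never falls.

At any moment, label the AMMs so that $m=L(P_2)$. Then $\Psi=L(P_1+\kappa P_2)+\sigma L(P_2)\le L(P)$ by superadditivity. The profit is therefore at most the initial value of $L(P)-\Psi$, which is the stated formula. ∎

### 4.4 Deposits and Withdrawals with Three or More AMMs

A neutral swap is priced at the ratio of the *other* AMMs. If there is only one other AMM, no deposit can change that ratio. If there are two, a deposit changes their relative weights.

> **Toy example - Part 2: A deposit that nobody trades against.**
>
> Three AMMs use the GMM. Each holds 100 ETH, and they hold 492,000, 450,000 and 350,000 UST. The joint ratio of AMMs 2 and 3 is 4,000.
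>
> The arbitrageur deposits 50 ETH and 225,000 UST in AMM 2, which raises that ratio to 4,100. He sells 20 ETH to AMM 1 at 4,100, which is the full CPMM price, and receives 82,000 UST. He then withdraws his deposit intact.
>
> He buys back 10 ETH from AMM 1 and 10 ETH from AMM 3 for a total of 80,667 UST, and gains 1,333 UST.

The first three operations of the example remove dispersion without adding liquidity to any AMM. All the remaining dispersion is still available, so the arbitrageur can repeat them.

**Proposition 3.** *Under the GMM, with $n\ge3$ and any cap $\sigma>0$,*

$$V=D(\vec P).$$

*More precisely, suppose that the arbitrageur starts with no stakes at $K$-regular reserves with dispersion $D^0>0$, and let $0<\varepsilon\le1/2$.*

*(a) A balanced sequence of $O(\sigma^{-1}\log(1/\varepsilon))$ operations has profit at least $(1-\varepsilon)D^0$.*

*(b) Any balanced sequence with that profit contains at least $\log(1/\varepsilon)\big/\log\frac1{1-\sigma}$ deposits and withdrawals.*

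*Proof.* We know that $V\le D(\vec P)$, and the arbitrageur can begin by withdrawing any stakes. The formula for $V$ therefore follows from (a).

*(a) One round.* Start from $K$-regular reserves that are not aligned, with no stakes. Normalize, and label the AMMs so that $r_1\ge\dots\ge r_n$. Since $n\ge3$, we have $r_2\ge r_{n-1}$, and so

$$\log(r_2/r_n)+\log(r_1/r_{n-1})\ge w.$$

Exchanging the assets if necessary, assume that $\log(r_2/r_n)\ge w/2$. Put $\rho=r_{-1}$. Then

$$r_2-\rho=\sum_{j\ge2}\frac{x_j}{x_{-1}}(r_2-r_j)\asymp w.$$

The arbitrageur deposits $\sigma R_2$ in AMM 2. His stake is $\sigma/(1+\sigma)\le\min\{\sigma,1/2\}$. The joint ratio of AMMs $2,\dots,n$ becomes

$$\pi=\rho+\frac{\sigma x_2}{x_{-1}+\sigma x_2}\,(r_2-\rho).$$

The fraction is $\asymp\sigma$ and at most $1/2$. Hence $\pi-\rho\asymp\sigma w$. Also $(r_2-\rho)/2\le r_1-\pi\le r_1-r_n$, so $r_1-\pi\asymp w$.

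He now makes the neutral swap in AMM 1, which has price $\pi$ and size $\Delta^*=x_1(r_1-\pi)/\pi\asymp w$. Then he withdraws the deposit.

Every $L(R_j)$ is back at its value before the round. By (2) with $z_1=0$, the round changes $L(R)^2$ by

$$\Delta^*(y_{-1}-\pi x_{-1})=-\Delta^*x_{-1}(\pi-\rho),$$

a decrease of order $\sigma w^2$. By (3), the dispersions $D$ and $D'$ before and after the round satisfy

$$\tfrac12D\le D'\le(1-\gamma\sigma)D \tag{4}$$

for some $\gamma>0$ that depends only on $K$. The left inequality is Lemma 2 with a stake of at most $1/2$. The new reserves are again $K$-regular and not aligned.

The round changes $x$ and $y$ by $O(w)$ and leaves both at least $K^{-2}$. So it changes $\log r$ by $O(w)$.

*(a) Iteration.* After each round, make neutral swaps as in Lemma 1 until $r$ reaches or passes its initial value $r^0$. These do not change the dispersion.

Let $\delta_t$ be the value of $\sqrt{D(\vec R)/L(R)}$ after round $t$. After the correction that follows round $t-1$, we have $|\log(r/r^0)|=O(\delta_{t-1})$, and round $t$ adds $O(\delta_{t-1})$. Each correcting swap then moves $\log r$ by $\asymp\delta_t$, and $\delta_t\ge\delta_{t-1}/\sqrt2$ by (4). Each correction therefore takes $O(1)$ swaps.

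Run $T=\lceil(\gamma\sigma)^{-1}\log(1/\varepsilon)\rceil$ rounds. Shorten the last swap of the last correction so that $r=r^0$; this does not affect $L(R)$. The sequence is balanced, and by (4) it lowers $L(R)=L(P)$ by at least $(1-\varepsilon)D^0$.

*(b)* Let $E$ be the current value of $L(P)$ minus the initial value of $\sum_jL(P_j)$. It starts at $D^0$. No $L(P_j)$ ever falls, so $E\ge D(\vec P)$ at all times.

Swaps made before the first deposit cannot lower $E$. By Lemma 2, each later run of swaps with constant stakes leaves at least a fraction $1-\sigma$ of $E$. After $k$ deposits and withdrawals, $E\ge(1-\sigma)^kD^0$. The required profit means $E\le\varepsilon D^0$, which gives the bound. ∎

## 5 Properties of the GMM with a Margin

The GMM protects the sum of all reserves. Passive providers own a weighted sum, with weights that the algorithm cannot observe. We therefore protect all the weights that they might have.

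**Definition:** For $\theta\in[0,1]$, the *GMM with margin $\theta$* quotes

$$\pi_\theta=\min\Big\{c,\ \inf_{\mu\in[1-\theta,1]^n,\ \mu\ne0}\ \frac{\sum_j\mu_jy_j}{\sum_j\mu_jx_j+\mu_i\Delta x}\Big\}. \tag{5}$$

A price is at most the infimum exactly when $\sum_j\mu_jz_j\ge0$ for all these $\mu$. Write $z^+$ and $z^-$ for positive and negative parts. The algorithm then accepts a sale if and only if

$$z_i\ge0\qquad\text{and}\qquad(1-\theta)\sum_jz_j^+\ge\sum_jz_j^-. \tag{6}$$

Margin zero is the GMM. Margin one is the *worst-price algorithm*,

$$\pi_1=\min\Big\{\frac{y_i}{x_i+\Delta x},\ \min_{j\ne i}r_j\Big\}.$$

### 5.1 Arbitrage

> **Toy example - Part 3: The margin.**
>
> In Part 2, the GMM would have paid 4,037.50 per ETH for the 20 ETH without the deposit. A stake of $1/3$ raised the price to 4,100. After the same deposit, margin $1/3$ gives a price of 4,028.57. The worst-price algorithm gives 3,500, with or without the deposit.

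The margin and the cap offset each other exactly.

**Lemma 3.** *Under margin $\theta$ and cap $\sigma$, the changes of $\vec P$ that the arbitrageur can bring about depend on $\theta$ and $\sigma$ only through $(1-\theta)/(1-\sigma)$.*

*Proof.* Suppose that he wants to change $P_i$ by $(d,-\pi d)$. Let $\bar z_j$ be the surpluses of this sale computed from $\vec P$. With stakes $s$ he must sell $d/(1-s_i)$ at price $\pi$, and the actual surpluses are $z_j=\bar z_j/(1-s_j)$.

He can reset his stakes before every swap. The choice most favorable to (6) is $s_j=\sigma$ where $\bar z_j>0$ and $s_j=0$ elsewhere. The change is thus feasible if and only if

$$\bar z_i\ge0\qquad\text{and}\qquad\frac{1-\theta}{1-\sigma}\sum_j\bar z_j^+\ge\sum_j\bar z_j^-. \tag{7}$$

∎

**Proposition 4.** *Consider margin $\theta$ and cap $\sigma$.*

*(a) If $\sigma\le\theta$, there is no arbitrage. In particular, the worst-price algorithm is arbitrage-free for all stakes, deposits and withdrawals.*

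*(b) If $\sigma>\theta$ and $n\ge3$, then $V=D(\vec P)$.*

*(c) If $\sigma>\theta$, $n=2$ and $L(P_2)\le L(P_1)$, then $V=D(P_1,P_2)-D\big(P_1,\frac{1-\sigma}{1-\theta}P_2\big)$.*

*Proof.* If $\sigma\le\theta$, condition (7) implies $\sum_j\bar z_j\ge0$. By (2), $L(P)$ never falls, whereas an arbitrage would lower it.

If $\sigma>\theta$, Lemma 3 reduces the problem to the GMM with the positive cap $(\sigma-\theta)/(1-\theta)$. Propositions 3 and 2 give (b) and (c). ∎

### 5.2 Terms of Trade

The margin costs traders little when the AMMs roughly agree.

**Proposition 5.** *For every sale, $0\le\pi_0-\pi_\theta\le\theta\,(r_{\max}-r_{\min})$.*

*Proof.* The first inequality is immediate from (5). Let $q_\mu$ be the fraction in (5). It is a weighted average of $c$ and the ratios $r_j$, $j\ne i$. If $c$ is the smallest of these numbers, then $\pi_0=\pi_\theta=c$.

Otherwise all of them lie in $[r_{\min},r_{\max}]$. Splitting each unit weight as $\mu_j+(1-\mu_j)$ expresses $y/(x+\Delta x)$ as an average of $q_\mu$ and these numbers, with weight at least $1-\theta$ on $q_\mu$. It therefore exceeds $q_\mu$ by at most $\theta(r_{\max}-r_{\min})$. Taking the infimum over $\mu$ and the minimum with $c$ preserves the bound. ∎

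We now ask whether another algorithm could treat traders better. Some restriction is needed, since an algorithm could afford a generous quote at one vector of reserves by refusing to trade afterwards.

**Definition:** An algorithm is *competitive* if it always quotes at least $r_{\min}/(1+\Delta x/x_i)$. It is *drainable* if some sequence of swaps leaves some AMM with strictly less of both assets.

The floor is what a CPMM with $x_i$ units of $X$ would pay if it had the worst marginal price in the market. The CPMM is competitive, and so is the GMM with any margin. None of them is drainable, since no swap lowers any $L(R_j)$. Drainability is our version of the exploitability of Bagnulo et al., and part (b) of the next lemma parallels their Proposition 2.

**Lemma 4.** *Consider a competitive algorithm.*

*(a) From aligned reserves, swaps can reach aligned reserves with any prescribed ratio while raising each $L(R_j)$ by an arbitrarily small amount.*

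*(b) If the algorithm pays more than the CPMM on some swap, it is drainable.*

*Proof.* (a) By symmetry, suppose that the common ratio $p$ is to be lowered to $p'$. We first lower it to $q=p/(1+h)$, one AMM at a time.

While all ratios are at least $q$, AMM $i$ accepts a sale of $tx_i$ at price $q/(1+t)$. Its ratio moves from $p$ to $\big(p-\frac{qt}{1+t}\big)/(1+t)$, which is below $q$ at $t=h$. So some $t<h$ gives exactly $q$. This sale multiplies $L(R_i)^2$ by $1+th/(1+h)\le1+h^2$.

Repeat this $N$ times with $h=(p/p')^{1/N}-1$. The total factor is at most $(1+h^2)^N$, which tends to one as $N$ grows.

(b) The swap lowers $L(R_i)$. Donate to the other AMMs until they have the new ratio of AMM $i$. Then use (a) to return AMM $i$ to its original ratio with less than its original liquidity. ∎

**Proposition 6.** *Let $\theta<1$. Consider a competitive algorithm that is not drainable and is arbitrage-free against cap $\theta$.*

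*(a) Every sale that it accepts and that leaves reserves aligned has price at most $\pi_\theta$.*

*(b) If it quotes at least $\pi_\theta$ on every swap, it is the GMM with margin $\theta$.*

*Proof.* Suppose that it accepts a sale at a price above $\pi_\theta$. By Lemma 4(b), $z_i\ge0$, so the second condition in (6) fails. Give the arbitrageur the stake $\theta$ where $z_j>0$ and no stake elsewhere. By (2), the sale strictly lowers $L(P)$. He has an arbitrage if he can then restore the ratio of $P$ with an arbitrarily small increase in $L(P)$.

In case (a), Lemma 4(a) does this.

In case (b), he can make every swap that margin $\theta$ accepts. By Lemma 3 with $\sigma=\theta$, he can make any change of $\vec P$ that the GMM would accept if the reserves were $\vec P$. If $\vec P$ is aligned, he first makes an arbitrarily small donation. Lemma 1 then restores the ratio without changing $L(P)$. ∎

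Part (b) says that no such algorithm dominates the GMM with margin $\theta$. It does not exclude one that is more generous on some swaps and less generous on others. When stakes are unrestricted, that possibility disappears too.

**Proposition 7.** *A competitive algorithm is arbitrage-free for all stakes, deposits and withdrawals if and only if it never pays more than the worst-price algorithm. If it pays more on a single swap, some arbitrageur with fixed stakes has an arbitrage.*

*Proof.* Sufficiency follows from Proposition 4(a). For necessity, suppose that at $\vec R$ the algorithm accepts a sale to AMM $i$ at a price $\pi>\pi_1$.

If $\pi>c$, Lemma 4(b) gives a sequence of swaps that strictly lowers both reserves of AMM $i$. It is an arbitrage when $s_i=0$ and the other stakes are close enough to one.

Otherwise $\pi>p:=r_j$ for some $j\ne i$. Define

$$v(x,y)=\tfrac12\big(x\sqrt p+y/\sqrt p\big).$$

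This linear function is the differential of $L$ at $R_j$, and it equals $L$ on reserves with ratio $p$. Since $\pi>p$, the sale strictly lowers $v(R_i)$.

*Step 1: aligning the reserves at $p$.* After the sale, donate to each AMM other than $i$ and $j$ until its ratio is $p$. If AMM $i$ now has a ratio above $p$, then $r_{\min}=p$, and it accepts sales of at most $hx_i$ at price $p/(1+h)$. Finitely many such sales bring its ratio to $p$. Their total size is less than $y_i/p$, so they raise $v(R_i)$ by an amount that vanishes with $h$. A ratio below $p$ is handled symmetrically.

For small $h$ we thus reach aligned reserves $\vec R'$ with

$$R_j'=R_j,\qquad L(R_i')=v(R_i')<v(R_i).$$

*Step 2: choosing the stakes.* As $t\downarrow0$,

$$L(R_j+tR_i)=L(R_j)+t\,v(R_i)+o(t),\qquad L(R_j'+tR_i')=L(R_j)+t\,L(R_i').$$

Fix $t\in(0,1)$ for which the first quantity is strictly larger. Let the passive shares be $1$ in AMM $j$, $t$ in AMM $i$ and $\eta>0$ elsewhere. The swaps above do not depend on the stakes, so by continuity $L(P')<L(P)$ for small $\eta$. Lemma 4(a) restores the initial ratio of $P$ while keeping this inequality. The whole sequence is an arbitrage. ∎

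The upper bound $\pi_1$ does not depend on the size of any other AMM. Knowing how deep the other AMMs are therefore cannot improve a single quote beyond $\pi_1$, if the algorithm is to be competitive and safe for every ownership structure. Since the proof uses fixed stakes, a lock-up period on deposits does not change this conclusion.

## 6 Implementation of the Margin

Condition (6) uses the same reserve data as the GMM and is checked in one pass over the AMMs. To compute the quote, note that $(1-\theta)\sum_jz_j^+-\sum_jz_j^-$ is nonincreasing and piecewise linear in $\pi$, with breakpoints at $c$ and at the other AMMs' ratios. Sorting these numbers locates the largest price at which it is nonnegative. We have not deployed the algorithm or measured its gas cost.

The choice of margin depends on who can own shares. By Proposition 4, a margin below one is safe only if stakes are really capped, which is hard to enforce when one agent can use many addresses. The worst-price algorithm needs no cap. Its drawback is that one small AMM with a stale price worsens all the others' quotes on one side until somebody realigns it.

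## 7 Conclusion

The protection that the GMM offers depends on who owns the reserves. With two AMMs or fixed stakes, at most a fraction of it equal to the largest stake is lost. With three or more AMMs and no transaction costs, arbitrarily small temporary deposits erode all of it. A margin restores it up to a given cap. Without a cap, the worst-price algorithm is the most generous competitive algorithm that is arbitrage-free.

Two questions remain. The first concerns fees and gas. Proposition 3 shows that an arbitrageur with a small cap needs many operations, so these costs will limit him, and we have not computed his profit net of them. The second concerns sandwich attacks and impermanent losses, the other two costs that the GMM was designed to reduce. Both involve other traders or outside prices, and their size when the attacker can own liquidity is not determined by our results.
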